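# Certified (1+ε) Entropy Bounds for Probabilistic Circuits via Near-Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known tractable bounds on the entropy of a probabilistic circuit (PC) can be off by an unbounded factor. We show that this factor can be made arbitrarily close to one. For every smooth and decomposable PC $P$, we compute bounds $L\le H(\mathbf X)\le U\le(1+\varepsilon)L$ deterministically in time $|P|^{O(1/\varepsilon)}$. No assumption is made on width, depth, variable order or parameter values. The algorithm rewrites $P$ as a circuit with the same distribution whose latent variables add at most an $\varepsilon$ fraction to the entropy. We prove unconditionally that such a rewriting can require size $|P|^{\Omega(1/\varepsilon)}$. For hidden Markov models with arbitrarily many states, we give a direct algorithm for future entropy, and we extend the guarantee to the entropy rate with no dependence on the mixing time.

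## 1 INTRODUCTION

Recent work of Chen et al. [2026] steers the decoding of a language model by the future entropy of a hidden Markov model (HMM). Exact entropy is coNP-hard for smooth and decomposable PCs [Vergari et al., 2021], so they use two tractable bounds. The upper bound is the joint entropy $H(\mathbf X,\mathbf Z)$ of the observed and latent variables. The lower bound subtracts a local overestimate of $H(\mathbf Z|\mathbf X)$.

Neither bound has a bounded approximation ratio. If two equally likely initial states emit the same token, the one-step entropy is zero and the upper bound is $\ln2$. If they then move deterministically to states that emit different tokens, the two-step entropy is $\ln 2$ and the lower bound is zero.

Other deterministic methods leave a similar gap. The bounds of Kolchinsky and Tracey [2017] and Lee [2026] concern explicitly listed mixtures, whereas a PC can have exponentially many components. For HMMs, the bounds of Birch [1962] enumerate all windows of $\ell$ tokens. With $C$ states, such windows give an additive error of order $(\ln C)/\ell$ per token [Sharan et al., 2018], which says little when the entropy is small. Entropy is tractable for deterministic circuits, but imposing determinism can cost exponential size, even approximately [Leland and Choi, 2025].

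Randomization does give relative error. The estimator of Golia et al. [2022] applies to PCs and is polynomial in $1/\varepsilon$, although its answer is correct only with high probability. Total variation distance shows the same contrast: a randomized scheme handles structured PCs of any width [Bhattacharyya et al., 2026], while the deterministic scheme of Fu [2026] is exponential in the number of mixture components. To our knowledge, no deterministic polynomial-time algorithm was known to approximate the entropy of a general PC within any constant factor.

Our starting point is that $H(\mathbf X,\mathbf Z)$ depends on the circuit as well as on its distribution, so changing the circuit can reduce it. We make three contributions.

1. We give a **deterministic polynomial-time approximation scheme** for the entropy of every smooth and decomposable PC (Theorem 4.1).
2. We show that the size of the rewritten circuit has the **optimal exponent**, up to a constant factor (Theorem 4.2).
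3. For HMMs, we give bounds of ratio $1+\varepsilon$ that always lie between those of Chen et al. (Theorem 5.1), and an approximation scheme for the **entropy rate** (Theorem 5.2).

## 2 PRELIMINARY

This section fixes notation and recalls the earlier bounds. Logarithms are natural.

### 2.1 PROBABILISTIC CIRCUITS

**Definition 2.1** (Probabilistic circuit)**.** A PC over finite-valued variables $\mathbf X$ is a rooted directed acyclic graph. Each node $n$ computes a distribution $P_n$ on a nonempty scope $\mathbf X_n\subseteq\mathbf X$, in one of three ways.

- An *input* node computes an explicitly listed univariate distribution $f_n$.
- A *sum* node computes a convex combination $\sum_c\theta_{n,c}P_c$ of children with the same scope (*smoothness*).
- A *product* node computes $\prod_cP_c$ over children with disjoint scopes (*decomposability*).

The size $|P|$ counts nodes, edges and the listed values of the inputs.

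A latent assignment $z$ is obtained by descending from the root into one child of each sum node and all children of each product node [Peharz et al., 2016]. By decomposability, no node is reached twice. The *term* $P(x,z)$ is the product of the selected weights and the values of the reached inputs. The terms form a distribution with marginal $P(x)$.

Let $\mathrm{TD}(n)$ be the probability that $n$ is reached. Chen et al. [2026, Theorems 4.1 and 4.2] show that

$$H_P(\mathbf X,\mathbf Z)=\sum_{n\text{ sum}}\mathrm{TD}(n)H(\theta_{n,\cdot})+\sum_{n\text{ input}}\mathrm{TD}(n)H(f_n),\tag{1}$$

which takes $O(|P|)$ operations to evaluate. Inserting or contracting unary nodes and regrouping products leave the terms unchanged. We may therefore make every product binary, or make sums and products alternate, at a constant factor in size.

Running times count arithmetic operations, comparisons and logarithms, unless bit complexity is specified.

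### 2.2 HIDDEN MARKOV MODELS

An HMM has a Markov chain $Y_1,Y_2,\dots$ on $C\ge2$ states. Each $Y_t$ independently emits a token $X_t$ from a vocabulary of size $V$. We call the law of $Y_1$ the *belief*; during decoding, it summarizes the context.

On the circuit of an HMM, the correction term of Chen et al. [2026, Proposition 4.1] is $\sum_tH(Y_t|X_t,Y_{t-1})$, with $Y_0$ constant. Their two bounds therefore read

$$L^0_k:=H(X_1)+\sum_{t=2}^kH(X_t|Y_{t-1})\ \le\ H(X_{1:k})\ \le\ H(X_{1:k},Y_{1:k})=:U^0_k.\tag{2}$$

## 3 FROM AN ARBITRARY CIRCUIT TO A NEARLY DETERMINISTIC ONE

A deterministic circuit has at most one nonzero term for each $x$. We allow many terms, provided that they are small.

**Definition 3.1** ($\varepsilon$-determinism)**.** For $0<\varepsilon\le1$, a PC $Q$ is *$\varepsilon$-deterministic* if

$$\sum_zQ(x,z)^\varepsilon\le1\qquad\text{for every }x.$$

Every PC is $1$-deterministic, and the condition holds for all $\varepsilon>0$ exactly when each $x$ has at most one nonzero term. Any fixed level between these extremes can be reached in polynomial time.

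**Theorem 3.1** (Near-determinization)**.** *Given a PC $P$ and $0<\varepsilon\le1$, a deterministic algorithm constructs an $\varepsilon$-deterministic PC $Q$ with $Q(x)=P(x)$ for all $x$. The running time and the size of $Q$ are $|P|^{O(1/\varepsilon)}$.*

The construction keeps partial assignments in explicit tables as long as their weight is at least a threshold $\tau$. Within a table, different derivations of the same assignment are merged. Ambiguous choices are then charged to entries that have fallen below $\tau$, each of which contributes a factor of at most $\tau^\varepsilon$.

The threshold idea comes from the variable-length parsing of Tunstall [1967]. A PC has no fixed variable order, so we apply it both to nodes and to pairs of nodes. The use of pairs follows the depth reduction of Valiant et al. [1983].

## 4 APPROXIMATE THE ENTROPY OF PROBABILISTIC CIRCUITS

We now evaluate (1) on the rewritten circuit. The proofs of Theorem 3.1 and of the results below are in Appendix C.

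### 4.1 MATCHING UPPER AND LOWER BOUNDS

**Proposition 4.1** (Entropy under $\varepsilon$-determinism)**.** *If $Q$ is $\varepsilon$-deterministic, then*

$$(1-\varepsilon)H_Q(\mathbf X,\mathbf Z)\le H(\mathbf X)\le H_Q(\mathbf X,\mathbf Z).$$

**Theorem 4.1** (Main theorem)**.** *Given a smooth and decomposable PC $P$ and $0<\varepsilon\le1$, a deterministic algorithm computes, in time $|P|^{O(1/\varepsilon)}$, numbers $L$ and $U$ with*

$$L\le H(\mathbf X)\le U\le(1+\varepsilon)L.$$

*For rational parameters, the bit complexity is $|P|^{O(1/\varepsilon)}$ times a polynomial in the input length.*

**Remark.** The guarantee holds however small $H(\mathbf X)$ is. PCs are closed under marginalization and conditioning, so it also covers the entropy of any subset of variables given observed values of others.

### 4.2 THE SIZE OF A TIGHT CIRCUIT

Theorem 3.1 and Proposition 4.1 make the upper bound (1) accurate to a factor $1+\varepsilon$ at size $|P|^{O(1/\varepsilon)}$. No rewriting achieves an exponent of smaller order.

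**Theorem 4.2** (Optimal size)**.** *There are constants $\varepsilon_0,c_1,c_2>0$ with the following property. Let $N$ be even and sufficiently large, and let $(\ln N)/N\le\varepsilon\le\varepsilon_0$. Then there is a mixture of product distributions $P$ on $N$ binary variables, with $|P|\le e^{c_1\varepsilon N}$, such that every PC $Q$ with the same distribution and with $H_Q(\mathbf X,\mathbf Z)\le(1+\varepsilon)H(\mathbf X)$ satisfies*

$$|Q|\ge e^{c_2N}\ge|P|^{c_2/(c_1\varepsilon)}.$$

## 5 FUTURE ENTROPY FOR GUIDED DECODING

A decoder needs $H(X_{1:k})$ for many beliefs under one HMM. Here Tunstall's parsing applies directly, and most of the work can be shared between beliefs. Like Birch [1962], we obtain a lower bound by disclosing hidden states, but we let the observed tokens decide when to disclose them. The proofs are in Appendix D.

A *start* $\sigma$ is either the belief or a state $y$. In the latter case, the next hidden state is drawn by a transition from $y$. Let $P_\sigma(w)$ be the probability that the next tokens spell $w$.

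**Definition 5.1** (Parsing bounds)**.** A *parsing rule* assigns to each start a prefix-free set of nonempty words, called *phrases*. Tokens are read until they form a phrase. The state that emitted the last token is then disclosed and becomes the new start. Let $W_t=Y_t$ if a phrase ends at time $t$, and $W_t=\bot$ otherwise. With $F_t=(X_{1:t},W_{1:t})$, define

$$L_k=\sum_{t=1}^kH(X_t|F_{t-1}),\qquad U_k=H(F_k).$$

Phrases of one token give exactly the bounds (2). Longer phrases close the gap.

**Theorem 5.1** (Future entropy)**.** *End each phrase as soon as $P_\sigma(w)<C^{-1/\varepsilon}$. Then, for every belief and every horizon $k$,*

$$L_k^0\le L_k\le H(X_{1:k})\le U_k\le\min\{U_k^0,\ (1+\varepsilon)L_k\}.$$

*After preprocessing in time $O(kC^{2+1/\varepsilon}(C+V)+k^2C^2)$, both bounds take time $O(kC^{1+1/\varepsilon}(C+V))$ per belief.*

We next consider the entropy rate $\bar H=\lim_kH(X_{1:k})/k$. This rate can be exponentially small in the input length. A relative approximation by $H(X_{1:k})/k$ may then need an exponentially long horizon, whether one uses Theorem 5.1 or sampling. We avoid this by showing that long words of large probability are essentially periodic.

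**Theorem 5.2** (Entropy rate)**.** *Given $0<\varepsilon\le1$ and an HMM with rational parameters and an irreducible hidden chain, a deterministic algorithm computes numbers with $L\le\bar H\le U\le(1+\varepsilon)L$. Its bit complexity is $(C/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input length.*

## 6 CONCLUSION

Every smooth and decomposable PC has an equivalent circuit on which the latent-variable entropy bound is accurate to a factor $1+\varepsilon$, and the worst-case size of that circuit is $|P|^{\Theta(1/\varepsilon)}$. For HMMs, the same accuracy is available at every horizon and in the limit. These results are theoretical, and we have not measured their effect on decoding. Theorem 4.2 restricts circuit representations only, so a deterministic algorithm that is also polynomial in $1/\varepsilon$ remains possible.

---

# Supplementary Material

## A THE PC REPRESENTATION OF TABLES

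During the construction, circuits remain smooth and decomposable, but their weights and input functions may be arbitrary non-negative numbers. For such a circuit $Q$, put

$$\Phi_Q(x)=\sum_zQ(x,z)^\varepsilon,\qquad\|Q\|=\max_x\Phi_Q(x).$$

The function $\Phi_Q$ is computed by the same circuit with every parameter raised to the power $\varepsilon$. Hence

$$\Big\|\sum_c\theta_cQ_c\Big\|\le\sum_c\theta_c^\varepsilon\|Q_c\|,\qquad\Big\|\prod_cQ_c\Big\|\le\prod_c\|Q_c\|.\tag{3}$$

A *table* $T$ is a non-negative function given by the list of its nonzero entries. We represent it as a weighted sum, over these entries, of products of univariate indicators. A table with empty scope is a scalar and is absorbed into an edge weight. At most one term of this representation is nonzero at any $x$, so

$$\|T\|=(\max_xT(x))^\varepsilon.\tag{4}$$

For a threshold $0<\tau\le1$, write $T^+=T\cdot\mathbb 1[T\ge\tau]$ and $T^-=T-T^+$. Then $\|T^-\|\le\tau^\varepsilon$. If the *mass* $\sum_xT(x)$ is at most one, then $T^+$ has at most $1/\tau$ entries and $\|T^+\|\le1$.

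Finally, a circuit of mass one can be normalized locally [Peharz et al., 2015]. Delete nodes of mass zero and edges of weight zero. Writing $\mu_n$ for the mass of node $n$, replace $\theta_{n,c}$ by $\theta_{n,c}\mu_c/\mu_n$ and $f_n$ by $f_n/\mu_n$. These factors cancel within each term, so the result is a PC with the same nonzero terms.

## B AUXILIARY RESULTS FOR NEAR-DETERMINIZATION

Let $P$ have binary products and $s$ nodes. Denote the children of a product node $n$ by $a(n)$ and $b(n)$. Write $v\preceq u$ if $v$ lies in the subcircuit rooted at $u$, and $v\prec u$ if also $v\ne u$.

We make two passes over the circuit. The first splits each node into a table and a remainder, and the second regroups the remainders. A last lemma merges the terms of a single assignment.

### B.1 THE BOTTOM-UP PASS

Working from the inputs upward, define tables on $\mathbf X_n$ by

$$g_n=\begin{cases}f_n&n\text{ input},\\ \sum_c\theta_{n,c}h_c&n\text{ sum},\\ h_{a(n)}h_{b(n)}&n\text{ product},\end{cases}\qquad h_n=g_n^+,\qquad d_n=g_n^-.$$

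By induction, $0\le h_n\le g_n\le P_n$. Thus $g_n$ has mass at most one, and the remainder $R_n=P_n-h_n$ is non-negative.

For each edge $(n,c)$, define a table $A_{n,c}$ on $\mathbf X_n\setminus\mathbf X_c$. It is the scalar $\theta_{n,c}$ if $n$ is a sum, and it is $h_{c'}$ if $n$ is a product whose other child is $c'$. Put $B_n=d_n+R_{a(n)}R_{b(n)}$ at product nodes and $B_n=d_n$ elsewhere.

**Lemma B.1** (Remainder equation)**.** *For every node $n$,*

$$R_n=B_n+\sum_{c\in\mathrm{ch}(n)}A_{n,c}R_c.\tag{5}$$

*Proof.* We have $R_n=d_n+(P_n-g_n)$. The bracket is zero at an input and equals $\sum_c\theta_{n,c}R_c$ at a sum. At a product with children $a,b$, it equals

$$(h_a+R_a)(h_b+R_b)-h_ah_b=h_bR_a+h_aR_b+R_aR_b.\qquad\square$$

### B.2 THE TOP-DOWN PASS

The linear part of (5) can still create ambiguity along long paths, so we merge these paths as well. Fix $u$ and put $K_{u,u}=1$. For $v\prec u$, visiting parents before children, define tables on $\mathbf X_u\setminus\mathbf X_v$ by

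$$G_{u,v}=\sum_{n\preceq u:\ v\in\mathrm{ch}(n)}K_{u,n}A_{n,v},\qquad K_{u,v}=G_{u,v}^+,\qquad D_{u,v}=G_{u,v}^-.$$

**Lemma B.2** (Regrouped remainders)**.** *Every $G_{u,v}$ has mass at most one, and*

$$R_u=\sum_{v\preceq u}K_{u,v}d_v+\sum_{\substack{v\preceq u\\ v\text{ product}}}K_{u,v}R_{a(v)}R_{b(v)}+\sum_{v\prec u}D_{u,v}R_v.\tag{6}$$

*Proof.* Let $t(v)$ be the expected number of times a random latent assignment of $P_u$ reaches $v$. Then $t(u)=1$, and $t(v)\le1$ because no node is reached twice. For $v\prec u$, the value $t(v)$ is a sum over the parents $n\preceq u$ of $v$. A sum parent contributes $\theta_{n,v}t(n)$, and a product parent contributes $t(n)$.

The mass of $A_{n,v}$ is at most $\theta_{n,v}$ and $1$ in these two cases. Since $K_{u,n}$ and $A_{n,v}$ have disjoint scopes, their masses multiply. By induction, $G_{u,v}$ has mass at most $t(v)$.

Now multiply (5) by $K_{u,n}$ and sum over $n\preceq u$:

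$$\sum_{n\preceq u}K_{u,n}R_n=\sum_{n\preceq u}K_{u,n}B_n+\sum_{v\prec u}(K_{u,v}+D_{u,v})R_v.$$

Cancelling $\sum_{v\prec u}K_{u,v}R_v$ from both sides gives (6). $\square$

### B.3 MERGING THE TERMS OF ONE ASSIGNMENT

As in the estimator of Golia et al. [2022], an assignment of probability above $1/2$ will need separate treatment.

**Lemma B.3** (One-point merging)**.** *Given a circuit $Q$ and an assignment $x^*$, one can construct in polynomial time a circuit $\widetilde Q$ for the same function such that $\Phi_{\widetilde Q}(x^*)=Q(x^*)^\varepsilon$, and $\Phi_{\widetilde Q}(x)\le\Phi_Q(x)$ for all $x\ne x^*$.*

*Proof.* Make all products binary, and let $x_n$ denote the restriction of $x$ to the scope of $n$. Let $T_n$ be the table with the single entry $Q_n(x_n^*)$ at $x_n^*$. We build circuits $Q_n'$ for $Q_n-T_n$ as follows.

- At an input, set the value at $x_n^*$ to zero.
- At a sum, put $Q_n'=\sum_c\theta_{n,c}Q_c'$.
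- At a product with children $a,b$, put $Q_n'=Q_a'Q_b+T_aQ_b'$.

We show by induction that $\Phi_{Q_n'}\le\Phi_{Q_n}$ pointwise. This is immediate at inputs and sums. At a product, only the first summand can have nonzero terms when $x_a\ne x_a^*$, and only the second when $x_a=x_a^*$. In the first case the claim follows from the hypothesis for $a$. In the second it follows from the hypothesis for $b$ and from $Q_a(x_a^*)^\varepsilon\le\Phi_{Q_a}(x_a^*)$, which holds because $t\mapsto t^\varepsilon$ is subadditive.

Take $\widetilde Q=T_r+Q_r'$, where $r$ is the root. $\square$

## C PROOFS OF THE ENTROPY BOUNDS

We first assemble the circuit from Appendix B and derive the entropy bounds. We then prove that its size is optimal.

### C.1 PROOF OF THEOREM 3.1 (NEAR-DETERMINIZATION)

Every summand of (6) contains either a table with small entries or two remainders. This keeps $\|\cdot\|$ small at every depth.

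*Proof.* Decreasing $\varepsilon$ strengthens Definition 3.1, so we may assume that $1/\varepsilon$ is an integer. If $\varepsilon<1/|P|$, there are at most $2^{|P|}\le2^{1/\varepsilon}$ assignments, and we output the full table of $P$. Otherwise make all products binary, so that there are $s=O(|P|)$ nodes, and put

$$\rho=\frac{\varepsilon}{2s},\qquad\eta=\frac{\rho}{4s},\qquad\tau=\eta^{1/\varepsilon}.$$

Then $1/\tau=|P|^{O(1/\varepsilon)}$.

*The remainders.* Build a circuit $Q_u$ for each $R_u$ by (6), representing tables as in Appendix A. The right side of (6) uses remainders only at strict descendants of $u$, so the definition is acyclic. In each summand, the scopes of the factors partition $\mathbf X_u$, so $Q_u$ is smooth and decomposable.

We claim that $\|Q_u\|\le\rho$. Assume this for all $v\prec u$. By (4) and Lemma B.2, we have $\|K_{u,v}\|\le1$ and $\|d_v\|,\|D_{u,v}\|\le\eta$. Each of the three sums in (6) has at most $s$ summands, so (3) gives

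$$\|Q_u\|\le s\eta+s\rho^2+s\eta\rho\le\frac\rho4+\frac\rho2+\frac\rho4=\rho.$$

*The root.* Let $r$ be the root of $P$. The circuit $Q=h_r+Q_r$ computes $P$. Whenever $h_r(x)\le1/2$,

$$\Phi_Q(x)\le2^{-\varepsilon}+\rho\le(1-\varepsilon/2)+\varepsilon/2=1.$$

At most one assignment $x^*$ has $h_r(x^*)>1/2$. If it exists, apply Lemma B.3. The value of $\Phi$ at $x^*$ becomes $P(x^*)^\varepsilon\le1$, and no other value increases. Local normalization now gives an $\varepsilon$-deterministic PC.

*The cost.* Each $h_n$, $A_{n,c}$ and $K_{u,v}$ has at most $1/\tau$ entries. Thus each $g_n$ and $G_{u,v}$ is obtained by listing $O(|P|/\tau^2)$ weighted assignments and merging equal ones. There are $O(s^2)$ tables. The time and size are therefore polynomial in $|P|$ and $1/\tau$. $\square$

### C.2 PROOFS OF PROPOSITION 4.1 AND THEOREM 4.1 (MAIN THEOREM)

Definition 3.1 is a Kraft inequality for describing $z$ once $x$ is known.

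*Proof of Proposition 4.1.* Fix $x$ with $Q(x)>0$. Summing over the nonzero terms, Jensen's inequality gives

$$\sum_zQ(z|x)\ln\frac{Q(x,z)^\varepsilon}{Q(z|x)}\le\ln\sum_zQ(x,z)^\varepsilon\le0.$$

Averaging over $x$ yields $0\le H_Q(\mathbf Z|\mathbf X)\le\varepsilon H_Q(\mathbf X,\mathbf Z)$. The chain rule finishes the proof. $\square$

*Proof of Theorem 4.1.* Apply Theorem 3.1 with $\varepsilon/2$, compute $U=H_Q(\mathbf X,\mathbf Z)$ by (1), and set $L=(1-\varepsilon/2)U$. Proposition 4.1 gives $L\le H(\mathbf X)\le U$. The ratio is as required, since $(1+\varepsilon)(1-\varepsilon/2)\ge1$.

For the bit complexity, let $\Delta$ be a common denominator of the input parameters. Each table entry in Appendices B.1 and B.2 is a sum of products taken from partial latent assignments of $P$. Each such product has at most $s$ parameters. Hence these entries, and the values of every $R_n$, are multiples of $\Delta^{-s}$ in $[0,1]$.

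The summands of (6) have at most three such factors, and Lemma B.3 only restricts the functions at existing nodes. All node masses, and so all normalized parameters, therefore have $O(s\log(2\Delta))$ bits.

Formula (1) combines these parameters $\theta$ and the non-negative numbers $\ln(1/\theta)$ by additions and multiplications only. It can thus be evaluated to relative error $\varepsilon/10$ within the stated time. Running the construction with $\varepsilon/10$ and rounding the endpoints outward proves the claim. $\square$

### C.3 PROOF OF THEOREM 4.2 (OPTIMAL SIZE)

We construct a distribution that is unusually small somewhere in every large rectangle. A component of a small circuit can then account for only a small share of a typical probability.

Call $S\subseteq[N]$ *balanced* if $N/3\le|S|\le2N/3$. A *balanced rectangle* is a set $\mathcal A\times\mathcal B\subseteq\{\pm1\}^S\times\{\pm1\}^{S^c}$ with $S$ balanced. *Density* refers to the uniform measure.

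There is a constant $0<\kappa\le1$ such that, for all large even $N$, some simple $3$-regular graph $([N],E)$ has at least $\kappa N$ edges leaving every balanced set [Bollobás, 1988]. Fix such a graph and put

$$\varphi(x)=\frac1{|E|}\sum_{ij\in E}x_ix_j,\qquad\delta=\frac\kappa{15},\qquad\gamma=\frac{\delta^2}{32}.$$

**Lemma C.1** (Large rectangles)**.** *Every balanced rectangle of density at least $e^{-\gamma N}$ contains a point with $\varphi\le-\delta$.*

*Proof.* Each edge meets at most four others, so the edges leaving $S$ contain a matching of size at least $\kappa N/5$. Draw $\xi$ uniformly subject to $\xi_i=-\xi_j$ on each matching edge. Both $\xi_S$ and $\xi_{S^c}$ are uniform, and the endpoints of every other edge are independent. Since $|E|=3N/2$, we get $\mathbb E\varphi(\xi)\le-2\delta$.

Let $\lambda$ be the mean Hamming distance from $\xi_S$ to $\mathcal A$. By the bounded differences inequality [McDiarmid, 1989], this distance is zero with probability at most $e^{-2\lambda^2/N}$. The set $\mathcal A$ has density at least $e^{-\gamma N}$, so $\lambda\le N\sqrt{\gamma/2}=\delta N/8$. The same holds for $\mathcal B$.

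Flipping one coordinate changes $\varphi$ by at most $4/N$. A point of the rectangle nearest to $\xi$ therefore has expected value of $\varphi$ at most $-2\delta+\delta$. $\square$

*Proof of Theorem 4.2.* Put $w=\lceil2\varepsilon N/\delta\rceil$. For $\varepsilon_0$ small and $N$ large, $4^w\le e^{\gamma N/8}$.

*Step 1: the distribution.* Form a random, possibly empty, subcube by imposing $w$ independent constraints $x_i=x_j=\sigma$, each with a uniform edge $ij$ and a uniform sign $\sigma$. It contains a given $x$ with probability $((1+\varphi(x))/4)^w$.

Draw $N64^w$ such subcubes independently, and let $M(x)\in[0,1]$ be the fraction that contain $x$. By Hoeffding's inequality,

$$\left|M(x)-\Big(\frac{1+\varphi(x)}4\Big)^w\right|\le8^{-w}\quad\text{for all }x\tag{7}$$

fails with probability at most $2^{N+1}e^{-2N}<1$. Fix subcubes that satisfy (7).

Let $\mu$ be the uniform mean of $M$. Since $\varphi$ has mean zero, Jensen's inequality gives $\mu\ge4^{-w}-8^{-w}\ge4^{-w}/2$. The distribution $P=M/(2^N\mu)$ is a mixture of uniform distributions on subcubes. Its circuit has size $O(N^264^w)\le e^{c_1\varepsilon N}$, because $\ln N\le\varepsilon N$.

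Put $t=3((1-\delta)/4)^w$. By (7), $M(x)<t$ whenever $\varphi(x)\le-\delta$. By Lemma C.1, every balanced rectangle on which $M\ge t$ has density less than $e^{-\gamma N}$.

*Step 2: decomposing a circuit.* Let $Q$ compute $P$, with binary products and $s\le e^{\gamma N/4}$ nodes. We use the standard balanced decomposition [Martens and Medabalimi, 2014], keeping track of the latent assignment.

Follow $\mathbf Z$ from the root. At each product take the child with the larger scope, breaking ties by a fixed rule. Let $\Gamma$ be the first node whose scope has size at most $2N/3$. Then $\Gamma$ is a function of $\mathbf Z$, and its scope is balanced. Define

$$M_v(x)=2^N\mu\Pr[\mathbf X=x,\ \Gamma=v],\qquad\text{so that}\qquad\sum_vM_v=M.$$

Let $S$ be the scope of $v$. Each path that stops at $v$ contributes $Q_v(x_S)$ times the weights on the path and the values of the siblings passed at products. The latter depend only on $x_{S^c}$. Hence $M_v(x)=a(x_S)b(x_{S^c})$ for some $a,b\ge0$.

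*Step 3: each component is rarely large.* View $\{M_v\ge t\}$ as a set of cells in a matrix with rows $x_S$ and columns $x_{S^c}$. By the product form, its row sections are nested.

Consider the rows whose section has density at least $e^{-\gamma N/2}$. Together with the smallest of their sections, they form a rectangle on which $M\ge t$. By Step 1, these rows have density at most $e^{-\gamma N/2}$. The remaining rows contribute density at most $e^{-\gamma N/2}$. So $\{M_v\ge t\}$ has density at most $2e^{-\gamma N/2}$. Since $M_v\le1$, for large $N$ we obtain

$$\Pr[M_\Gamma(\mathbf X)\ge t]\le\frac{2s\,e^{-\gamma N/2}}\mu\le4e^{-\gamma N/8}\le\frac14.$$

*Step 4: the entropy gap.* The definition of $P$ gives $\Pr[M(\mathbf X)<\mu/4]\le1/4$. Thus, with probability at least $1/2$,

$$\frac{M(\mathbf X)}{M_\Gamma(\mathbf X)}\ge\frac\mu{4t}\ge\frac{e^{\delta w}}{24}.$$

This ratio is always at least one. Therefore

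$$H_Q(\mathbf Z|\mathbf X)\ge H(\Gamma|\mathbf X)=\mathbb E\ln\frac{M(\mathbf X)}{M_\Gamma(\mathbf X)}\ge\frac{\delta w-\ln24}2\ge\varepsilon N-2.$$

As $\varepsilon N\ge\ln N$, this exceeds $\varepsilon N\ln2\ge\varepsilon H(\mathbf X)$ for large $N$. A circuit with $H_Q(\mathbf X,\mathbf Z)\le(1+\varepsilon)H(\mathbf X)$ must therefore have $s>e^{\gamma N/4}$. Making products binary costs only a constant factor in size, so $c_2=\gamma/5$ suffices. $\square$

## D PROOFS FOR HIDDEN MARKOV MODELS

Both theorems rest on one comparison. Disclosing a state adds at most $\ln C$ to the entropy, while completing a phrase contributes much more.

**Lemma D.1** (Parsing gap)**.** *If every phrase $w$ of every start $\sigma$ satisfies $P_\sigma(w)\le\tau<1$, then*

$$L_k^0\le L_k\le H(X_{1:k})\le U_k\le\min\Big\{U_k^0,\ \Big(1+\frac{\ln C}{\ln(1/\tau)}\Big)L_k\Big\}.$$

*Proof.* The variable $F_t$ determines $X_{1:t}$ and is determined by $(X_{1:t},Y_{1:t})$. Together with the Markov property, this gives $L_k^0\le L_k\le H(X_{1:k})\le U_k\le U_k^0$.

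Let $\nu$ be the number of phrases completed by time $k$. The pair $(F_{t-1},X_t)$ determines whether a phrase ends at time $t$, so

$$U_k-L_k=\sum_{t\le k}H(W_t|F_{t-1},X_t)\le\ln C\cdot\mathbb E\nu.$$

Also, $F_{t-1}$ determines the current start $\sigma$ and the unfinished word $w$. By the Markov property at the last disclosure,

$$\Pr[X_t=a|F_{t-1}]=P_\sigma(wa)/P_\sigma(w).$$

These ratios telescope within each phrase. Thus $L_k$ is the expected sum of $-\ln P_\sigma(w)$ over the completed phrases and the final unfinished word. This is at least $\ln(1/\tau)\,\mathbb E\nu$. $\square$

### D.1 PROOF OF THEOREM 5.1 (FUTURE ENTROPY)

The threshold also limits the number of words that must be examined.

*Proof.* Lemma D.1 with $\tau=C^{-1/\varepsilon}$ gives the inequalities.

For each start and each length, there are at most $1/\tau$ unfinished words. Enumerate them up to length $k-1$ by the forward algorithm. Each word takes $O(C^2+CV)$ time, including the joint law of the next token and its emitting state. For $\ell\le k$, accumulate

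$$a_\sigma(\ell)=\sum_{\substack{w\text{ unfinished}\\|w|=\ell-1}}P_\sigma(w)\,H(\text{next token}\mid\sigma,w),$$

and the probability $e_\sigma(\ell,y)$ that the first phrase has length $\ell$ and discloses $y$. This takes $O(kC(C+V)/\tau)$ time per start.

Let $L_j(\sigma)$ be the lower bound for horizon $j$ and start $\sigma$. Then $L_0(\sigma)=0$ and

$$L_j(\sigma)=\sum_{\ell=1}^j\Big(a_\sigma(\ell)+\sum_ye_\sigma(\ell,y)L_{j-\ell}(y)\Big).$$

The same recursion computes $U_j$ if $a_\sigma$ uses the entropy of the next pair $(X_t,W_t)$. Preprocessing enumerates the words of the $C$ state starts and solves their recursions in $O(k^2C^2)$ further time. A new belief needs one enumeration and one evaluation at $j=k$. $\square$

### D.2 PROOF OF THEOREM 5.2 (ENTROPY RATE)

Phrases may now be exponentially long. We describe the long ones through a finite form of the periodicity argument of Morse and Hedlund [1938].

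**Lemma D.2** (Likely words are periodic)**.** *Let $q=C/\tau$ be an integer and let $m>q$. If $|w|=m+q$ and $P_y(w)\ge\tau$, then $w_{1:m}$ is a prefix of $uv^\infty$ for some words $u,v$ with $|v|\ge1$ and $|u|+|v|\le q$.*

*Proof.* Every contiguous subword $f$ of $w$ satisfies $\max_{y'}P_{y'}(f)\ge\tau$. So $w$ has at most $q$ distinct subwords of each length.

For $0\le\ell\le q$, let $c(\ell)$ count the distinct subwords of length $\ell$ that begin at positions $1,\dots,m$. This count is nondecreasing and lies in $[1,q]$. Hence $c(\ell)=c(\ell+1)$ for some $\ell<q$.

Consequently, if the subwords of length $\ell$ at positions $i,j\le m$ agree, then so do those of length $\ell+1$. In that case $w_i=w_j$, and the subwords of length $\ell$ at $i+1$ and $j+1$ agree. By pigeonhole, there is such a pair with $i<j\le q+1$. Iterating proves the claim with $u=w_{1:i-1}$ and $v=w_{i:j-1}$. $\square$

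We also use the following theorem of Norris et al. [2017]. In any Markov chain with $n$ states, started from any state, and for every state $y$ and every $t\ge1$,

$$\Pr[\text{the first visit to }y\text{ occurs at time }t]\le n/t.\tag{8}$$

By averaging, (8) holds for any initial distribution.

*Proof of Theorem 5.2.* It suffices to obtain ratio $1+O(\varepsilon)$ when $1/\varepsilon$ is a sufficiently large integer. Put

$$\tau=\Big(\frac\varepsilon{8C}\Big)^{1/\varepsilon},\qquad q=\frac C\tau,\qquad m=q+\frac{q(C+2)}\tau.$$

Because the hidden chain is irreducible, the stationary token process is ergodic. The token law from any start has bounded density with respect to it. By the Shannon–McMillan–Breiman theorem, $\bar H$ is therefore the same for all starts, and it is zero if some infinite word has positive probability.

*Step 1: the parsing rule.* An *anchor* for a state $y$ is the length-$m$ prefix of a word $w$ with $|w|=m+q$ and $P_y(w)\ge\tau$. Each state has at most $1/\tau$ anchors. For each anchor, fix $u,v$ as in Lemma D.2.

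From start $y$, parse as follows. If the first $m$ tokens form an anchor, end the phrase at the first token that departs from $uv^\infty$, and call the phrase *long*. Otherwise, end it as soon as its probability falls below $\tau$, and call it *short*. Short phrases have length at most $m+q$, so they and the anchors can be enumerated as in Appendix D.1.

A long phrase has the form $uv^jv'$, where $v'$ is a proper prefix of $v$ followed by a mismatching token. Let $M_w(y,y')$ be the probability of emitting $w$ from start $y$ and ending in state $y'$. With $e_y$ the unit row vector of $y$,

$$P_y(uv^jv')=e_yM_uM_v^jc,\qquad c=M_{v'}\mathbf 1.\tag{9}$$

Neither of $v,v'$ is a prefix of the other, so $M_v\mathbf 1+c\le\mathbf 1$. Extend $M_v$ to a Markov chain by adding two absorbing states. *Success* is entered with probabilities $c$. *Failure* receives all remaining mass, including the mass missing from the initial vector $e_yM_u$.

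Then (9) is the probability of first reaching success at time $j+1$. A long phrase has length above $m$, so $(j+1)q>m-q$. By (8), its probability is at most $(C+2)/(j+1)<\tau$. Thus Lemma D.1 applies to this rule.

*Step 2: reduction to one phrase.* Delete from $M_v$ the states that cannot reach success. The remaining matrix has spectral radius below one. Sums of (9) over all $j\ge j_0$, with or without a factor $j$, are therefore computed exactly by rational linear algebra. The same holds with $c$ replaced by a column of $M_{v'}$.

If the phrases of some state have total probability below one, then some word $uv^\infty$ has positive probability, and we output $L=U=0$. Otherwise, phrase lengths have finite means, and the disclosed states form a Markov chain whose transition matrix we have just computed.

Choose a closed communicating class of this chain, with stationary law $\pi$. Draw $y\sim\pi$ and then one phrase from $y$. Let $T$ be its mean length, which is computed exactly, and let $A=H(\text{phrase}\mid y)$. Then $A\ge\ln(1/\tau)$.

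Start the HMM from a state of this class. By the chain rule, the next-token entropies accumulated during one phrase have stationary mean $A$. Each of them is at most $\ln V$. The ergodic theorem for Markov renewal processes and bounded convergence give $L_k/k\to A/T$. Lemma D.1 now yields

$$A/T\le\bar H\le(1+\varepsilon)A/T.\tag{10}$$

*Step 3: approximating $A$.* Group the long phrases of each start into *types* according to their anchor and their ending $v'$. Within a type, index the phrases by $J=j-j_0+1\ge1$, where $j_0$ is the least exponent that gives length above $m$. Each short phrase is its own type, with $J=1$. Then

$$A=H(\text{type}\mid y)+H(J\mid\text{type},y).$$

Given a long type and its start, $J$ is a hitting time of success, conditioned to be finite. A Markov chain conditioned on eventual success is again a Markov chain, here on at most $C+1$ states. So (8) gives $\Pr[J=i\mid\text{type},y]\le(C+1)/i$, which bounds the entropy of $J$ from below.

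For an upper bound, take the cross-entropy with the distribution proportional to $i^{-1-\varepsilon}$, whose normalizing constant is at most $1+1/\varepsilon$. The two bounds read

$$\mathbb E\ln J-\ln(C+1)\le H(J\mid\text{type},y)\le(1+\varepsilon)\,\mathbb E\ln J+\ln(1+1/\varepsilon).$$

Define $\widehat A=H(\text{type}\mid y)+\ln2\cdot\mathbb E\lfloor\log_2J\rfloor$. Then

$$\widehat A-\ln(C+1)\le A\le(1+\varepsilon)\widehat A+\ln(8/\varepsilon).$$

Both additive terms are at most $\ln(8C/\varepsilon)=\varepsilon\ln(1/\tau)\le\varepsilon A$. Combining this with (10),

$$\frac1{1+\varepsilon}\cdot\frac{\widehat A}T\ \le\ \bar H\ \le\ \frac{(1+\varepsilon)^2}{1-\varepsilon}\cdot\frac{\widehat A}T.$$

*Step 4: computing $\widehat A$.* Since $\varepsilon A\ge1$, it suffices to compute $\widehat A$ to additive error one. The type probabilities are explicit rationals. For the second summand, use

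$$\mathbb E\lfloor\log_2J\rfloor=\sum_{i\ge1}\Pr[J\ge2^i].$$

We have $\mathbb EJ\le T$. By Markov's inequality, the terms with $i>\log_2T+2$ sum to at most $1/2$.

The number of types, the lengths $m$ and $q$, and the bit lengths of all rationals above, including $T$, are polynomial in $1/\tau$ and the input length. Hence only polynomially many terms remain. For each type, such a term is a tail sum of (9), and it is obtained from $(I-M_v)^{-1}c$ on the retained states by repeated squaring of $M_v$.

The powers of $M_v$ are substochastic, so each multiplication increases the rounding error by at most a constant factor in the maximum row-sum norm. Polynomially many bits of precision therefore suffice. Since $1/\tau=(C/\varepsilon)^{O(1/\varepsilon)}$, the theorem follows. $\square$
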